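# A Zoutendijk theorem for a hybrid algorithm with arbitrary descent points for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

*We consider a solvable equilibrium problem in a real Hilbert space whose bifunction is pseudomonotone, Lipschitz-like, and convex and lower semicontinuous in the second variable. We replace the proximal subproblems of the hybrid extragradient algorithm by arbitrary trial points that pass a sufficient descent test, and we cut the feasible set with sublevel sets of the bifunction. Although there is no objective function, the decreases at the trial points are summable, with an explicit bound. Consequently, the iterates converge strongly to the nearest solution if the $n$th trial point attains a fraction $\theta_n$ of the proximal decrease and $\sum\theta_n=\infty$. This condition cannot be weakened. For Lipschitz operator equations with a Minty solution, we obtain Zoutendijk's condition for arbitrary descent directions with a backtracking line search.*

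## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. We look for $x^*\in C$ with
$$f(x^*,y)\ge 0\quad\text{for all }y\in C, \tag{1}$$
and write $EP(f,C)$ for the set of such points. Convex minimization, variational inequalities and Nash games are instances of (1); see [2].

In 2008, Tran et al. [17] adapted the extragradient method to (1), using two proximal subproblems per iteration. Strong convergence can be enforced by the hybrid method of Nakajo and Takahashi [8] or by its shrinking version [15]. Suparatulatorn [14] combined a shrinking projection with inertial subgradient extragradient steps. The main theorem of [14] gives strong convergence to the solution nearest to the starting point, for a pseudomonotone Lipschitz-like bifunction that is weakly upper semicontinuous in the first variable. Both subproblems are solved exactly, and the proof needs step sizes bounded away from zero (see Remark 3.1).

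Other authors have weakened the assumptions on $f$. Strodiot et al. [13] and Deng et al. [3] replaced pseudomonotonicity by the existence of a Minty solution. Recently, Dinh et al. [4] also dispensed with joint weak continuity. Hieu [5] allowed vanishing non-summable step sizes for strongly pseudomonotone bifunctions. These methods still build their trial points from a proximal subproblem.

In minimization, much more freedom is available, because the decreases of the objective telescope however the descent points are chosen. This is the basis of Zoutendijk's theorem [20], [9, Theorem 3.2]. It states that a line search method for a smooth function $\psi$ that is bounded below satisfies $\sum\cos^2\varphi_n\|\nabla\psi(x_n)\|^2<\infty$, where $\varphi_n$ is the angle between the search direction and $-\nabla\psi(x_n)$. For (1), nothing telescopes. The usual analysis of projection methods, as in Solodov and Svaiter [11, 12], bounds the squared displacements, and so controls only the *squares* of the decreases. Zoutendijk's condition is in fact false for the hyperplane projection method (Remark 3.2).

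We show that a shrinking projection makes the decreases themselves summable. Assume that $f$ is Lipschitz-like, convex and lower semicontinuous in the second variable, pseudomonotone or hypomonotone, and has a Minty solution. These assumptions hold for every problem covered by [14], and they include no weak continuity or constraint qualification.

- Theorem 3.1 bounds the total decrease for every choice of trial points passing a sufficient descent test. It gives strong convergence to a solution, with a rate for a gap function, under a sharp condition on the quality of those points.
- Corollary 3.1 treats damped inertial proximal steps, whose step sizes may tend to zero or to infinity.
- Corollary 3.2 is Zoutendijk's theorem for Lipschitz operator equations with a Minty solution. It covers a Fletcher–Reeves direction without restarts.

To our knowledge, this summability is new even for monotone Lipschitz operators. Our cuts differ from those of [14], and their cost is discussed in Remark 3.3.

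## 2. Preliminaries

Let $L>0$. The bifunction $f$ is called

(i) *pseudomonotone* if $f(u,v)\ge0$ implies $f(v,u)\le0$ for all $u,v\in C$;

(ii) *$L$-hypomonotone* if $f(u,v)+f(v,u)\le L\|u-v\|^2$ for all $u,v\in C$;

(iii) *$L$-Lipschitz-like* if, for all $u,v,w\in C$,
$$f(u,w)\le f(u,v)+f(v,w)+L\|u-v\|^2+L\|v-w\|^2. \tag{2}$$

The condition of [14] with constants $c_1,c_2$ gives (2) with $L=\max\{c_1,c_2\}$. The *Minty solution set* is
$$M(f,C)=\{x\in C: f(y,x)\le0\text{ for all }y\in C\}.$$
We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. The first lemma is standard.

**Lemma 2.1.** *A point $x\in K$ equals $P_Ku$ if and only if $\langle u-x,z-x\rangle\le0$ for all $z\in K$. In that case $\|z-x\|^2\le\|z-u\|^2-\|x-u\|^2$ for all $z\in K$.*

**Lemma 2.2.** *Assume (2). If $v_0,\dots,v_p\in C$ and $\ell=\sum_{l=1}^p\|v_l-v_{l-1}\|$, then*
$$-\sum_{l=1}^pf(v_{l-1},v_l)\le-f(v_0,v_p)+4L\ell^2.$$

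*Proof.* We use induction on $p$, the case $p=0$ being trivial. Choose $l$ so that the paths $v_0,\dots,v_{l-1}$ and $v_l,\dots,v_p$ both have length at most $\ell/2$. Two applications of (2) give
$$f(v_0,v_p)\le f(v_0,v_{l-1})+f(v_{l-1},v_l)+f(v_l,v_p)+2L\ell^2.$$
By the induction hypothesis, each of the two shorter paths adds an error of at most $L\ell^2$. ∎

**Lemma 2.3.** *Assume (2), and let $f$ be convex in the second variable. If $x\in C$, $c\ge0$ and $f(x,z)\ge-c\|z-x\|^2$ for all $z\in C$, then $x\in EP(f,C)$. Moreover, $M(f,C)\subset EP(f,C)$, with equality if $f$ is pseudomonotone.*

*Proof.* For $t\in(0,1]$ we have $tf(x,z)\ge f(x,x+t(z-x))\ge-ct^2\|z-x\|^2$. Divide by $t$ and let $t\to0$. If $x\in M(f,C)$, then (2) gives $0=f(z,z)\le f(x,z)+2L\|z-x\|^2$, so the first assertion applies. The reverse inclusion is immediate from pseudomonotonicity. ∎

## 3. Main result

We work under the following conditions.

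**(A1)** $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for each $x\in C$.

**(A2)** $f$ is $L$-Lipschitz-like.

**(A3)** $f$ is pseudomonotone or $L$-hypomonotone.

**(A4)** $M(f,C)\ne\emptyset$.

For pseudomonotone $f$, condition (A4) just says that (1) has a solution.

---

**Algorithm 3.1**

**Initialization:** Choose $\hat x\in H$. Put $C_1=C$, $x_0=x_1=P_C\hat x$ and $n=1$.

**Step 1.** Choose any $y_n\in C$ and $\eta_n\ge0$ such that
$$D_n:=-f(x_n,y_n)-\eta_n\ge4L\|y_n-x_n\|^2. \tag{R1}$$

**Step 2.** Put
$$C_{n+1}=\{z\in C_n: f(y_n,z)\le\eta_n\},\qquad x_{n+1}=P_{C_{n+1}}\hat x.$$
Increase $n$ by one and return to Step 1.

**Variant for variational inequalities.** Suppose that $f(x,y)=\langle Fx,y-x\rangle$, where $F:C\to H$ is $\Lambda$-Lipschitz with $\Lambda>0$. One may then fix any $\sigma>0$ and replace (R1), for all $n$, by
$$D_n:=\langle Fy_n,x_n-y_n\rangle-\eta_n\ge\sigma\|y_n-x_n\|^2. \tag{R2}$$

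---

We call $D_n$ the *decrease* at the trial point $y_n$. Under (R2) we set $L=\max\{\Lambda,\Lambda^2/\sigma\}$. Then (A1)–(A3) hold automatically, and the algorithm uses neither $\Lambda$ nor $L$. Cuts by sublevel sets of $f(y_n,\cdot)$ go back to Iusem and Sosa [6], and tests of type (R2) to [11, 12].

Define
$$R=\operatorname{dist}(\hat x,M(f,C)),\qquad G=\sup\{-f(x_1,z):z\in C,\ \|z-\hat x\|\le R\},$$
and the regularized gap function (see [7])
$$\Phi(x)=\sup_{z\in C}\{-f(x,z)-4L\|z-x\|^2\},\qquad x\in C.$$
Both $G$ and $\Phi(x)$ are nonnegative. They are finite because $f(x,\cdot)$ has a continuous affine minorant. By Lemma 2.3, $\Phi$ vanishes exactly on $EP(f,C)$.

Conditions (A1)–(A4) are assumed in the next three lemmas.

**Lemma 3.1.** *Algorithm 3.1 is well defined, and $\|x_n-\hat x\|\le R$ for all $n$. Put $g_n=f(y_n,\cdot)-\eta_n$. There are numbers $e_n\ge0$ such that $D_n\ge4Le_n^2$ and*
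$$g_n(z)\le g_n(x)+f(x,z)+L(e_n+\|x_n-x\|)^2+L\|x-z\|^2\quad(x,z\in C), \tag{3}$$
$$-f(x_n,z)\ge\tfrac38D_n-3L\|x_n-z\|^2\quad(z\in C_{n+1}). \tag{4}$$

*Proof.* The choice $y_n=x_n$, $\eta_n=0$ is always admissible. Each $C_n$ is closed and convex and contains $M(f,C)$. This proves the first sentence.

Under (R1), take $e_n=\|y_n-x_n\|$. Then (3) follows from (2). For $z\in C_{n+1}$ and $d=\|x_n-z\|$, inequality (2) also gives
$$-f(x_n,z)\ge D_n-Le_n^2-L(e_n+d)^2\ge D_n-\tfrac52Le_n^2-3Ld^2,$$
which implies (4).

Under (R2), take $e_n=\Lambda\|y_n-x_n\|/(2L)$. Then $D_n\ge4Le_n^2$ because $\sigma L\ge\Lambda^2$. We have
$$g_n(z)-g_n(x)-f(x,z)=\langle Fy_n-Fx,z-x\rangle\le2L(e_n+\|x_n-x\|)\|z-x\|,$$
which gives (3). For $z\in C_{n+1}$,
$$D_n\le\langle Fy_n,x_n-z\rangle\le-f(x_n,z)+Le_n^2+L\|x_n-z\|^2,$$
which gives (4). ∎

From here to the end of Claim 2 in the proof of Theorem 3.1, we divide $f$, $g_n$, $D_n$ and $G$ by $L$, and so assume that $L=1$. For $i\le j$, put
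$$d(i,j)=\|x_i-x_j\|,\qquad V(i,j)=\|x_j-\hat x\|^2-\|x_i-\hat x\|^2,$$
$$Q(i,j)=-f(x_i,x_j),\qquad W(i,j)=Q(i,j)+4V(i,j).$$
The quantity $V$ is additive over adjacent intervals, and $d^2\le V$ by Lemma 2.1. For $i<j$, inequality (4) gives
$$W(i,j)\ge\tfrac38D_i+V(i,j)\ge\tfrac32e_i^2+V(i,j). \tag{5}$$
Hence, by the Cauchy–Schwarz inequality,
$$(e_i+d(i,j))^2\le\tfrac53W(i,j). \tag{6}$$
For $i\le j\le k$, inequality (2) gives
$$W(i,j)+W(j,k)\le W(i,k)+d(i,j)^2+d(j,k)^2\le W(i,k)+V(i,k). \tag{7}$$

Call an index $m<j$ *active at $j$* if $g_m(x_j)=0$. Let $i<j$, and let $z\in C_i$ satisfy $g_m(z)\le0$ for all $m\in[i,j)$ that are active at $j$. By convexity, $x_j+t(z-x_j)\in C_j$ for small $t>0$. Therefore
$$\langle\hat x-x_j,z-x_j\rangle\le0. \tag{8}$$
In particular, if no index in $[i,j)$ is active at $j$, then $x_j=x_i$. So when $x_i\ne x_j$ we may define
$$\varepsilon(i,j)=\max\{e_m+d(m,j): m\in[i,j)\text{ is active at }j\}.$$

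The next lemma says that the ratio $V/Q$ nearly increases from one interval to the next. It is the only lemma that uses (A3).

**Lemma 3.2.** *Let $i<j<k$, $x_i\ne x_j$ and $\varepsilon=\varepsilon(i,j)$. Use the subscript $1$ for the pair $(i,j)$ and the subscript $2$ for $(j,k)$. Then, for every $\mu\in\{1,\frac12,\frac14,\dots\}$,*
$$(Q_2-3\mu^2d_1^2-5d_2^2-\varepsilon^2)(V_1+d_1^2)\le\Big(Q_1+5d_1^2+\frac{\varepsilon^2}{\mu}\Big)(V_2-d_2^2). \tag{9}$$

*Proof.* Let $w_l=x_j+2^{-l}(x_i-x_j)$ and $b_l=-f(w_l,x_j)$. Convexity gives $f(w_l,w_{l+1})\le-b_l/2$. Applying (2) to $w_l,w_{l+1},x_j$, we get
$$2^{l+1}b_{l+1}\le2^lb_l+2^{-l}d_1^2.$$
Thus $w=x_j+\mu(x_i-x_j)$ and $b=-f(w,x_j)$ satisfy $b\le\mu(Q_1+2d_1^2)$. Put $r=\mu d_1=\|w-x_j\|$ and
$$\alpha=\mu(Q_1+4d_1^2),\qquad \beta=Q_2-3r^2-4d_2^2,$$
$$\alpha'=\alpha+r^2+\varepsilon^2,\qquad\beta'=\beta-d_2^2-\varepsilon^2.$$
By (4), $Q_1\ge-3d_1^2$. Hence $\alpha>0$ and the right side of (9) is nonnegative, so we may assume that $\beta'>0$. Note also that $\alpha\ge b+r^2$.

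Let $z_t=(1-t)w+tx_k$ for $t\in[0,1]$. Then $z_t\in C_i$ and $\|z_t-x_j\|^2\le(1-t)r^2+td_2^2$. With $t_0=\alpha/(\alpha+\beta)$, we claim that
$$f(x_j,z_t)\le(1-t)\alpha-t\beta\qquad(t_0\le t\le1). \tag{10}$$
If $f$ is hypomonotone, then $f(x_j,w)\le b+r^2\le\alpha$ and $f(x_j,x_k)\le-\beta$, so (10) follows from convexity.

Suppose that $f$ is pseudomonotone. We have $\|w-z_t\|^2\le2t(r^2+d_2^2)$ and
$$f(w,z_t)\le tf(w,x_k)\le t(-b-Q_2+r^2+d_2^2).$$
Applying (2) to $w,z_t,x_j$ therefore gives
$$f(z_t,x_j)\ge t\beta-(1-t)(b+r^2)\ge t\beta-(1-t)\alpha.$$
So $f(z_{t_0},x_j)\ge0$, and hence $f(x_j,z_{t_0})\le0$. Thus (10) holds at $t=t_0$. It also holds at $t=1$, and so on $[t_0,1]$ by convexity.

Now take $t=\alpha'/(\alpha'+\beta')\ge t_0$. If $m\in[i,j)$ is active at $j$, then (3) with $x=x_j$, together with (10), yields $g_m(z_t)\le(1-t)\alpha'-t\beta'=0$. Hence (8) applies to $z_t$. Since
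$$2\langle\hat x-x_j,x_i-x_j\rangle=V_1+d_1^2,\qquad 2\langle\hat x-x_j,x_k-x_j\rangle=-(V_2-d_2^2),$$
we obtain $\beta'\mu(V_1+d_1^2)\le\alpha'(V_2-d_2^2)$. Dividing by $\mu$ gives (9). ∎

Call an integer interval $[a,b]$ *steep* if $W(i,j)\ge10^5V(i,j)$ whenever $a\le i\le j\le b$. On such an interval, $W$ almost telescopes. Deleting vertices of a polygon, as in the proof below, is a device borrowed from Young's theory of integration [18].

**Lemma 3.3.** *If $[a,b]$ is steep, then*
$$\sum_{n=a}^{b-1}W(n,n+1)\le\tfrac98W(a,b).$$

*Proof.* We use induction on $b-a$. If $x_a=x_b$, then $V(a,b)=0$, the points $x_a,\dots,x_b$ coincide, and both sides vanish. Assume that $x_a\ne x_b$.

**Claim 1.** *There are indices $a\le j_0<\dots<j_p=b$, with $x_{j_0}=x_a$ and $x_{j_l}\neq x_a$ for $l\ge1$, such that $T=\sum_{l=1}^pW(j_{l-1},j_l)$ satisfies*
$$\sum_{n=a}^{b-1}W(n,n+1)\le1.1\,T,\qquad\sum_{l=1}^p\varepsilon(a,j_l)^2\le2T.$$

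Let $j\in(a,b]$ with $x_j\ne x_a$, and let $m$ attain the maximum defining $\varepsilon(a,j)$. By (6), $\varepsilon(a,j)^2\le2W(m,j)$.

Since $g_m(x_{m+1})\le0=g_m(x_j)$, inequality (3) with $x=x_{m+1}$ and $z=x_j$, together with (6), gives
$$W(m+1,j)\le\tfrac53W(m,m+1)+5V(m+1,j).$$
By steepness, $W(m+1,j)\le2W(m,m+1)$. We now use the induction hypothesis on $[m+1,j]$, then this inequality, and finally (7) and steepness:
$$\begin{aligned}\sum_{n=m}^{j-1}W(n,n+1)&\le W(m,m+1)+\tfrac98W(m+1,j)\\&\le\tfrac{13}{12}\big(W(m,m+1)+W(m+1,j)\big)\le1.1\,W(m,j).\end{aligned}$$
Start with $j=b$ and repeatedly replace $j$ by $m$, until reaching an index $j_0$ with $x_{j_0}=x_a$. The terms with $a\le n<j_0$ vanish, so summation proves Claim 1.

Put $r_l=\varepsilon(a,j_l)/100$. A set $S$ with $\{0,p\}\subset S\subset\{0,\dots,p\}$ defines a polygon with vertices $x_{j_l}$, $l\in S$. Let $\ell_S$ be its length, and let $W_S$ be the sum of $W$ over its edges.

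**Claim 2.** *There are such sets $S'\subset S$ with $W_S\ge0.987\,T$ and $\ell_S\le2\ell_{S'}$, for which both edges of $S'$ at each interior vertex $l$ are longer than $r_l$.*

Choose $S$ to maximize
$$W_S-64\sum_{l\in S\setminus\{0,p\}}r_l^2.$$
Comparison with the full set gives $W_S\ge T-128\cdot10^{-4}T\ge0.987\,T$.

Let $d_-$ and $d_+$ be the lengths of the edges at an interior vertex $l\in S$. By (7), deleting $l$ lowers $W_S$ by at most $d_-^2+d_+^2$. Maximality therefore gives $8r_l\le d_-+d_+$, and so $\sum_{l\in S\setminus\{0,p\}}r_l\le\ell_S/4$.

Now delete interior vertices one at a time, as long as some remaining interior vertex $l$ has an adjacent edge of length at most $r_l$. Deleting such a vertex shortens the polygon by at most $2r_l$. The final set $S'$ has the required properties.

**Claim 3.** *With $\kappa=3\cdot10^4$, we have $\ell_{S'}^2\le W(a,b)/(\kappa-4)$.*

Every edge of $S'$ has $d>0$, and by steepness $Q\ge2\kappa V\ge2\kappa d^2$. Associate with it the numbers
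$$s^-=\frac{V-d^2}{Q-\kappa d^2},\qquad s^+=\frac{V+d^2}{Q+\kappa d^2}.$$
Then $s^-\ge0$, $s^+\le1/\kappa$, and
$$s^+-s^-=\frac{2d^2(Q-\kappa V)}{Q^2-\kappa^2d^4}\ge\frac{d^2}{Q}.$$

Apply Lemma 3.2 to two consecutive edges, with the largest admissible $\mu$ such that $\mu d_1\le d_2$. At their common vertex $l$ we have $\varepsilon\le\varepsilon(a,j_l)\le100\min\{d_1,d_2\}$. Either $\mu=1$ or $1/\mu<2d_1/d_2$, and in both cases $\varepsilon^2/\mu\le2\cdot10^4d_1^2$. Thus (9) implies
$$(Q_2-\kappa d_2^2)(V_1+d_1^2)\le(Q_1+\kappa d_1^2)(V_2-d_2^2).$$
In other words, $s^+$ of each edge is at most $s^-$ of the next. Summing over the edges of $S'$ gives $\sum d^2/Q\le1/\kappa$. By the Cauchy–Schwarz inequality and Lemma 2.2,
$$\kappa\ell_{S'}^2\le\sum Q\le W(a,b)+4\ell_{S'}^2.$$
This proves Claim 3.

Finally, Lemma 2.2 and Claims 2 and 3 give
$$W_S\le W(a,b)+16\ell_{S'}^2\le1.001\,W(a,b).$$
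Since $1.1\cdot1.001/0.987<9/8$, Claims 1 and 2 complete the induction. ∎

We can now prove the convergence theorem.

**Theorem 3.1.** *Assume (A1)–(A4), and let $\{x_n\}$ be generated by Algorithm 3.1 with any admissible trial points. Then $\{x_n\}$ converges strongly to a point $\bar x\in C$, and*
$$\sum_{n=1}^\infty D_n\le K:=20\,G+2\cdot10^7LR^2. \tag{11}$$
*Suppose in addition that $D_n\ge\theta_n\Phi(x_n)$ for all $n$, where $\theta_n\ge0$ and $\sum\theta_n=\infty$. Then $\bar x\in EP(f,C)$, and $\bar x=P_{EP(f,C)}\hat x$ if $f$ is pseudomonotone. Moreover, whenever the denominator is positive,*
$$\min_{1\le k\le n}\Phi(x_k)\le\frac{K}{\theta_1+\dots+\theta_n}. \tag{12}$$

*Proof.* We argue in three claims.

**Claim 1.** *The sequence $\{x_n\}$ converges strongly to a point $\bar x\in\bigcap_nC_n$.*

This is the usual Cauchy argument; compare [1]. The numbers $\|x_n-\hat x\|$ are nondecreasing and at most $R$, and $d(i,j)^2\le V(i,j)$. Hence $\{x_n\}$ is a Cauchy sequence. Its limit lies in each of the closed nested sets $C_n$.

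**Claim 2.** *Inequality (11) holds.*

Recall that we may take $L=1$. Fix $N\ge1$. Define $1=a_0<\dots<a_q=N+1$ by letting $a_{k+1}$ be the least $b>a_k$ such that $[a_k,b]$ is not steep or $b=N+1$. Put
$$U_k=V(a_k,a_{k+1}),\qquad \Sigma_k=\sum_{n=a_k}^{a_{k+1}-1}W(n,n+1).$$
The interval $[a_k,a_{k+1}-1]$ is steep. By Lemma 3.3, the nonnegativity of $W$, and (7),
$$\Sigma_k\le\tfrac98\big(W(a_k,a_{k+1})+U_k\big)=\tfrac98\big(Q(a_k,a_{k+1})+5U_k\big). \tag{13}$$
For $k=0$ we have $Q(a_0,a_1)\le G$.

Let $1\le k<q$ and $j=a_k$. By construction, there is $i\in[a_{k-1},j)$ with $W(i,j)<10^5V(i,j)$. In particular, $x_i\ne x_j$. Let $m$ attain the maximum defining $\varepsilon=\varepsilon(i,j)$. By (5)–(7),
$$\varepsilon^2\le\tfrac53W(m,j)\le\tfrac{10}3W(i,j),\qquad Q(i,j)+5d(i,j)^2\le2W(i,j).$$
Therefore $Q(i,j)+5d(i,j)^2+\varepsilon^2\le6\cdot10^5V(i,j)$. Lemma 3.2 for $i<j<a_{k+1}$, with $\mu=1$, now gives
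$$Q(a_k,a_{k+1})\le\varepsilon^2+3U_{k-1}+(6\cdot10^5+5)U_k.$$
By (5), we also have
$$\varepsilon^2\le\tfrac98e_m^2+9d(m,j)^2\le\tfrac34W(m,m+1)+9U_{k-1}\le\tfrac34\Sigma_{k-1}+9U_{k-1}.$$
Insert these bounds in (13) and sum over $k$. Since $\sum_kU_k\le R^2$, the total $\Sigma=\sum_k\Sigma_k$ satisfies
$$\Sigma\le\tfrac98\big(G+\tfrac34\Sigma+7\cdot10^5R^2\big).$$
Thus $\Sigma\le7.2\,(G+7\cdot10^5R^2)$. By (5), $\sum_{n\le N}D_n\le\frac83\Sigma$. Letting $N\to\infty$ and undoing the normalization proves (11).

**Claim 3.** *If $\liminf\Phi(x_n)=0$, then $\bar x\in EP(f,C)$, and $\bar x=P_{EP(f,C)}\hat x$ if $f$ is pseudomonotone.*

By (4), $f(x_n,\bar x)\le3L\|x_n-\bar x\|^2$. Hence (2) gives, for every $z\in C$,
$$\Phi(x_n)\ge-f(\bar x,z)-4L\|x_n-\bar x\|^2-L\|\bar x-z\|^2-4L\|z-x_n\|^2.$$
Taking lower limits yields $f(\bar x,z)\ge-5L\|z-\bar x\|^2$, so $\bar x\in EP(f,C)$ by Lemma 2.3. If $f$ is pseudomonotone, then $EP(f,C)=M(f,C)$ is closed and convex, and $\|\bar x-\hat x\|\le R$ identifies $\bar x$ as the projection.

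Under the additional hypothesis, (11) gives $\sum\theta_n\Phi(x_n)\le K$. This implies (12) and $\liminf\Phi(x_n)=0$, so Claim 3 finishes the proof. ∎

For example, take $\eta_n=0$ and any $y_n\in C$ with
$$-f(x_n,y_n)-4L\|y_n-x_n\|^2\ge\theta_n\Phi(x_n).$$
Then (R1) holds and $D_n\ge\theta_n\Phi(x_n)$. It is therefore enough to attain the fraction $1/n$ of the optimal value of a single proximal subproblem.

**Corollary 3.1.** *Assume (A1)–(A4). Let $\lambda_n>0$, $\delta_n\in\mathbb R$ and $\rho_n=x_n+\delta_n(x_n-x_{n-1})$. Put*
$$v_n=\arg\min_{y\in C}\Big\{\lambda_nf(x_n,y)+\tfrac12\|y-\rho_n\|^2\Big\},\qquad t_n=\min\Big\{1,\frac{\max\{0,-f(x_n,v_n)\}}{4L\|v_n-x_n\|^2}\Big\},$$
*with $t_n=0$ if $v_n=x_n$. Then $y_n=x_n+t_n(v_n-x_n)$ and $\eta_n=0$ satisfy (R1). If*
$$\sum\min\{\lambda_n,1/\lambda_n\}=\infty\quad\text{and}\quad\|\rho_n-x_n\|=o(\min\{1,\lambda_n\}),$$
*then $\{x_n\}$ converges strongly to a solution of (1), which is $P_{EP(f,C)}\hat x$ if $f$ is pseudomonotone. Both conditions hold if $\{\delta_n\}$ is bounded and $0<\inf\lambda_n\le\sup\lambda_n<\infty$.*

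*Proof.* Convexity gives $D_n\ge-t_nf(x_n,v_n)\ge4L\|y_n-x_n\|^2$.

Let $\tau_n=\min\{1,4L\lambda_n\}$. Compare the objective at $v_n$ with its value at $y=x_n+\tau_n(z-x_n)$, where $z\in C$, and use
$$\|v_n-\rho_n\|^2\ge\tfrac12\|v_n-x_n\|^2-\|\rho_n-x_n\|^2,\qquad\|y-\rho_n\|^2\le2\|y-x_n\|^2+2\|\rho_n-x_n\|^2.$$
Taking the supremum over $z$, we obtain
$$-f(x_n,v_n)\ge\frac{\|v_n-x_n\|^2}{4\lambda_n}+\tau_n\Phi(x_n)-\frac{3\|\rho_n-x_n\|^2}{2\lambda_n}.$$
The last term is $o(\tau_n)$. Suppose that $\liminf\Phi(x_n)>0$. Then, for large $n$,
$$t_n\ge\min\Big\{1,\frac1{16L\lambda_n}\Big\},\qquad D_n\ge\tfrac12t_n\tau_n\Phi(x_n)\ge c\min\{\lambda_n,1/\lambda_n\}$$
with some $c>0$ independent of $n$. This contradicts (11), so Claim 3 in the proof of Theorem 3.1 applies. The last assertion holds because $x_n-x_{n-1}\to0$. ∎

Now let $C=H$ and $f(x,y)=\langle Fx,y-x\rangle$. We stop if $Fx_n=0$. Otherwise, choose any $p_n\in H$ with $\langle Fx_n,p_n\rangle<0$, and let $\varphi_n$ be the angle between $p_n$ and $-Fx_n$. Take $\eta_n=0$ and
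$$y_n=x_n+2^{-l}\,\frac{|\langle Fx_n,p_n\rangle|}{\|p_n\|^2}\,p_n, \tag{14}$$
where $l\ge0$ is the least integer for which $\langle Fy_n,p_n\rangle\le\frac12\langle Fx_n,p_n\rangle$.

**Corollary 3.2.** *Let $F:H\to H$ be Lipschitz, assume (A4), and suppose that Algorithm 3.1 with the rule (14) does not stop. Then*
$$\sum_{n=1}^\infty\cos^2\varphi_n\,\|Fx_n\|^2<\infty. \tag{15}$$
*In each of the following cases, $\{x_n\}$ converges strongly to a zero of $F$. If $f$ is pseudomonotone, the limit is the zero nearest to $\hat x$.*

*(a) $\sum\cos^2\varphi_n=\infty$.*

*(b) The $p_n$ are the modified Fletcher–Reeves directions of [19], that is, $p_1=-Fx_1$ and*
$$p_n=-Fx_n+\frac{\|Fx_n\|^2}{\|Fx_{n-1}\|^2}\Big(p_{n-1}-\frac{\langle Fx_n,p_{n-1}\rangle}{\|Fx_n\|^2}Fx_n\Big).$$

*Proof.* Let $\Lambda>0$ be a Lipschitz constant of $F$. The test in (14) is passed once $2^{-l}\Lambda\le\frac12$, so $2^{-l}\ge\min\{1,1/(4\Lambda)\}$. Moreover,
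$$\langle Fy_n,x_n-y_n\rangle\ge2^{-l-1}\cos^2\varphi_n\|Fx_n\|^2\ge\tfrac12\|y_n-x_n\|^2.$$
Thus (R2) holds with $\sigma=\frac12$, and Theorem 3.1 gives (15) and $x_n\to\bar x$.

Suppose that $F\bar x\ne0$. Then $\|Fx_n\|$ is bounded and bounded away from zero, so (15) forces $\sum\cos^2\varphi_n<\infty$. This is impossible in case (a).

In case (b), the vector in parentheses is the projection of $p_{n-1}$ onto $(Fx_n)^\perp$. Hence $\langle Fx_n,p_n\rangle=-\|Fx_n\|^2$ and, by induction,
$$\frac{\|p_n\|^2}{\|Fx_n\|^4}\le\sum_{k=1}^n\frac1{\|Fx_k\|^2}.$$
It follows that $\cos^2\varphi_n=\|Fx_n\|^2/\|p_n\|^2\ge c/n$ for some $c>0$, again a contradiction. (This last step is the classical argument for the Fletcher–Reeves method; see [10, 20].)

So $F\bar x=0$. In the pseudomonotone case, $\|\bar x-\hat x\|\le R$ shows that $\bar x$ is the nearest zero. ∎

**Remark 3.1.** The condition $\sum\theta_n=\infty$ in Theorem 3.1 cannot be weakened. Given $\theta_n\in[0,1]$ with $\sum\theta_n<b<\infty$, take $C=[0,b]\subset\mathbb R$, $f(x,y)=x-y$, $L=1/16$ and $\hat x=0$. Then $\Phi\le1$. The choice $y_n=x_n+\theta_n$, $\eta_n=0$ satisfies (R1) and $D_n\ge\theta_n\Phi(x_n)$. However, $x_{n+1}=y_n$ tends to $\sum\theta_n$, whereas the only solution is $b$.

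On the same problem, Algorithm 3.1 of [14] with $x_1=0$, $\delta_n=\eta_n=0$ and $\sum\lambda_n<b$ gives $x_{n+1}=x_n+(1-c_1\lambda_n)\lambda_n$, which does not tend to $b$. So [14, Theorem 3.1] needs a lower restriction on the step sizes, although none is stated there.

**Remark 3.2.** Inequality (15) fails if Step 2 is replaced by the hyperplane projection step of [11], which projects $x_n$ onto the latest cut. Let $F$ be the rotation of $\mathbb R^2$ through $\pi/2$, which is monotone, and choose $\cos^2\varphi_n=1/(4n)$. In (14) we get $l=0$, $D_n=\|x_n\|^2/(4n)$ and $\|y_n\|\ge\|x_n\|/2$. The boundary of the cut passes through the origin, so
$$\|x_{n+1}\|^2=\|x_n\|^2-\frac{D_n^2}{\|y_n\|^2}\ge\Big(1-\frac1{4n^2}\Big)\|x_n\|^2.$$
If $x_1\ne0$, the iterates stay away from the unique zero of $F$, and the series in (15) diverges.

**Remark 3.3.** Step 2 projects onto the intersection of $C$ with sublevel sets of the functions $f(y_k,\cdot)$. In Corollary 3.2 this set is a polyhedron, as in [14]. For variational inequalities it is $C$ cut by half-spaces, as in [3]. For general $f$ and $C$, this projection can cost more than the one in [14]. We have not tried to optimize the constants in (11).

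## 4. Conclusions

Under (A1)–(A4), the shrinking projection onto sublevel sets of the bifunction makes the decreases at arbitrary sufficient descent points summable, as they are in minimization. For pseudomonotone problems, the iterates therefore converge strongly to the nearest solution whenever the attained fractions of the proximal decrease have a divergent sum. We do not know whether the same summability holds for Lipschitz-like bifunctions that have a Minty solution but fail (A3).
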